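# Logarithmic Last-Iterate Rates for the Constrained and the Split Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor, Gibali and Reich solve the Split Variational Inequality Problem by rewriting it as a Constrained Variational Inequality Problem and following each subgradient extragradient step with one more projection. We ask what this projection costs. The $N$-th iterate of the extragradient method has residual $O(N^{-1/2})$. We prove that, with the additional projection, the worst-case residual is a negative power of $\log N$, for every constant step size and relaxation parameter in the admissible range. Without relaxation we find the power exactly. The loss of all polynomial rates persists for inverse strongly monotone equations with a linear constraint.

## 1. Introduction

This paper studies the speed of an algorithm for the *Constrained Variational Inequality Problem* (CVIP) of Censor, Gibali and Reich [4]. Given a real Hilbert space $H$, an operator $f:H\to H$ and nonempty closed convex sets $C,\Omega\subseteq H$, the problem is to

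$$\text{find }x^*\in C\cap\Omega\text{ with }\langle f(x^*),x-x^*\rangle\ge0\text{ for every }x\in C.\tag{1.1}$$

Its solution set is $\Omega\cap SOL(C,f)$, where $SOL(C,f)$ is the solution set of the ordinary variational inequality. The CVIP was introduced in order to solve the *Split Variational Inequality Problem* (SVIP), which becomes a CVIP in a product space, with $\Omega$ a linear subspace.

Each iteration of [4, Algorithm 4.4] takes a subgradient extragradient step of size $\lambda$, projects onto $\Omega$, and relaxes with a parameter $\alpha$. We measure the quality of a point by the residual

$$\operatorname{res}(x):=\|x-P_C(x-\lambda f(x))\|+\operatorname{dist}(x,\Omega),\tag{1.2}$$

which vanishes exactly at the solutions. *How small is the residual of the $N$-th iterate?*

Suppose that $f$ is monotone on $C$ and $\kappa$-Lipschitz, and that $\sigma:=\lambda\kappa<1$. Let $\mathcal R_N(\sigma,\alpha)$ be the supremum of $\operatorname{res}(x^N)$ over all such problems and all starting points within distance one of the solution set. Put

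$$\theta:=1-\sqrt{1-\sigma^2},\qquad \nu:=\tfrac12\log_2\frac1\theta,\qquad \nu_\alpha:=\nu+\tfrac12\log_2(1+\alpha).\tag{1.3}$$

We prove that for all $\sigma\in(0,1)$, $\alpha\in[0,1)$ and $\varepsilon>0$ there are $c_1,c_2>0$ such that

$$c_1(\log N)^{-\nu_\alpha-\varepsilon}\le\mathcal R_N(\sigma,\alpha)\le c_2(\log N)^{-\nu+\varepsilon}\qquad(N\ge3).\tag{1.4}$$

So a dimension-free rate exists, but it is logarithmic, however small the step size. For the unrelaxed algorithm the two exponents agree:

$$\mathcal R_N(\sigma,0)=(\log N)^{-\nu+o(1)}.$$

For example, $\sigma=\sqrt3/2$ gives $(\log N)^{-1/2+o(1)}$. For $\alpha\in(0,1)$, the range considered in [4], we determine the exponent only up to the additive gap $\frac12\log_2(1+\alpha)<\frac12$.

Section 2 places the question among earlier results, and Section 3 lists the tools we use. The upper bound in (1.4) is proved in Section 4 and the lower bound in Section 5. Section 6 gives a logarithmic lower bound when $C=H$ and $f$ is inverse strongly monotone. Section 7 shows that one fixed problem can exhibit the slow rate, and compares the two approaches to the SVIP proposed in [4]. Further comments on earlier work follow Theorems 4.7 and 6.1.

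## 2. The last iterate of extragradient methods

The algorithm under study combines Korpelevich's extragradient method [8], its composition with a nonexpansive operator due to Nadezhkina and Takahashi [11], and the half-space projection of [3]. The convergence theorems in [3, 4, 11] assert weak convergence and give no rate.

For methods of this kind, the *best* of the first $N$ iterates typically has residual $O(N^{-1/2})$; see Monteiro and Svaiter [10], and (4.6) below. The *last* iterate is harder to analyze. For the unconstrained extragradient method, Golowich, Pattathil, Daskalakis and Ozdaglar [6] obtained the rate $O(N^{-1/2})$ under an additional smoothness assumption, together with a matching lower bound. Gorbunov, Loizou and Gidel [7] removed that assumption, and Cai, Oikonomou and Zheng [2] treated general sets $C$. Later refinements are reviewed and extended in [12].

The proofs in [2, 7] rest on a residual that does not increase along the iteration. None of these works includes the second set $\Omega$, and we know of no earlier last-iterate bound for the CVIP algorithm under the assumptions of [4]. Since $P_\Omega$ is firmly nonexpansive and fixes every solution, one might expect it to be harmless. The lower bound in (1.4) shows that no quantity uniformly comparable to (1.2) can be nonincreasing along this algorithm.

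## 3. Preliminaries

All Hilbert spaces are real. The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies

$$\|P_Dx-P_Dx'\|^2\le\|x-x'\|^2-\|(x-P_Dx)-(x'-P_Dx')\|^2.\tag{3.1}$$

We write $N_D(y)$ for the normal cone of $D$ at $y\in D$. Then $y=P_Dx$ if and only if $x-y\in N_D(y)$. If $f$ is monotone on $D$, so is $f+N_D$.

An operator $f$ is *inverse strongly monotone* with constant $\mu>0$, or $\mu$-ISM, if

$$\langle f(x)-f(x'),x-x'\rangle\ge\mu\|f(x)-f(x')\|^2$$

for all $x,x'$ in its domain. Such an operator is monotone and $1/\mu$-Lipschitz.

**Lemma 3.1** (Kirszbraun–Valentine [14]). *A $\sigma$-Lipschitz map from a subset of $H$ into $H$ has a $\sigma$-Lipschitz extension to $H$. Likewise, a $\mu$-ISM map has a $\mu$-ISM extension.*

The second assertion follows from the first, because $f$ is $\mu$-ISM exactly when $I-2\mu f$ is nonexpansive.

An operator $S$ is *averaged* if, for some $c>0$ and all $x,x'$,

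$$\|Sx-Sx'\|^2\le\|x-x'\|^2-c\|(x-Sx)-(x'-Sx')\|^2.$$

Compositions of averaged operators are averaged, and $I-\lambda f$ is averaged if $f$ is $\mu$-ISM and $0<\lambda<2\mu$; see [1, Chapter 4].

## 4. An upper bound for the constrained variational inequality problem

We keep the three hypotheses of [4].

**Condition 4.1.** The restriction of $f$ to $C$ is monotone.

**Condition 4.2.** The operator $f$ is $\kappa$-Lipschitz on $H$.

**Condition 4.3.** Problem (1.1) has a solution.

The following is [4, Algorithm 4.4] with constant parameters, where we also allow $\alpha=0$.

**Algorithm 4.4.**

**Initialization:** Fix $\lambda\in(0,1/\kappa)$, $\alpha\in[0,1)$ and $x^0\in H$.

**Iterative step:** From $x^k$, form

$$\begin{aligned}
y^k&=P_C(x^k-\lambda f(x^k)),\\
T_k&=\{w\in H\mid\langle x^k-\lambda f(x^k)-y^k,\,w-y^k\rangle\le0\},\\
w^k&=P_{T_k}(x^k-\lambda f(y^k)),\\
x^{k+1}&=\alpha x^k+(1-\alpha)P_\Omega w^k.
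\end{aligned}$$

Replacing $f$ by $\lambda f$, we take $\lambda=1$ and $\kappa=\sigma$. We write $\beta:=1-\alpha$ and $R:=\operatorname{dist}(x^0,\Omega\cap SOL(C,f))$. In this section, the constants in $O(\cdot)$ depend only on $\sigma$ and $\alpha$.

The $k$-th step is recorded by the triple

$$\zeta^k:=(x^k-y^k,\ w^k-y^k,\ w^k-P_\Omega w^k)\in H^3.$$

For an arbitrary $\zeta=(a,e,b)\in H^3$, define

$$p(\zeta):=a-e+b,\qquad\Psi(\zeta):=\|a\|^2-\|e\|^2+\|b\|^2,\qquad\Phi(\zeta):=\sigma^2\|a\|^2-\|e\|^2.$$

Thus $x^k-x^{k+1}=\beta p(\zeta^k)$. With $g:=a-e$, direct expansion gives

$$\Phi(\zeta)=2\theta\langle a,g\rangle-\|g-(1-\theta)a\|^2,\qquad\Psi(\zeta)=2\langle a,g\rangle+\langle p(\zeta),b-g\rangle.$$

Hence every $\zeta\in H^3$ satisfies

$$\Phi(\zeta)\le\Psi(\zeta)\qquad\text{and}\qquad\Phi(\zeta)\le\theta\,\Psi(\zeta)+2\|p(\zeta)\|\,\|\zeta\|.\tag{4.1}$$

**Lemma 4.5.** *For all $k,l\ge0$,*

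$$\Phi(\zeta^k)\ge0,\tag{4.2}$$

$$\Psi(\zeta^k)\ge\tfrac12(1-\sigma^2)\|\zeta^k\|^2,\qquad\operatorname{res}(x^k)\le3\|\zeta^k\|,\tag{4.3}$$

$$\|x^{k+1}-x^{l+1}\|^2\le\|x^k-x^l\|^2-\beta\,\Psi(\zeta^k-\zeta^l).\tag{4.4}$$

*Moreover,*

$$\sum_{k\ge0}\Psi(\zeta^k)\le R^2/\beta.\tag{4.5}$$

**Proof.** The definition of $T_k$ gives $y^k=P_{T_k}(x^k-f(x^k))$. Therefore

$$\|w^k-y^k\|\le\|f(x^k)-f(y^k)\|\le\sigma\|x^k-y^k\|,$$

which is (4.2). This inequality and $\operatorname{dist}(x^k,\Omega)\le\|p(\zeta^k)\|$ imply (4.3).

The vector $x^k-f(y^k)-w^k$ is a nonnegative multiple of $x^k-f(x^k)-y^k\in N_C(y^k)$. So $x^k-w^k\in(f+N_C)(y^k)$. Let $\Delta$ denote the difference between steps $k$ and $l$, and write $\Delta\zeta=(a,e,b)$. Monotonicity gives $\langle a-e,\Delta y\rangle\ge0$, whence

$$\|\Delta x\|^2-\|\Delta w\|^2=\langle a-e,\,2\Delta y+a+e\rangle\ge\|a\|^2-\|e\|^2.$$

By (3.1), $\|P_\Omega w^k-P_\Omega w^l\|^2\le\|\Delta x\|^2-\Psi(\Delta\zeta)$. Convexity of the squared norm now yields (4.4).

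The same argument compares steps taken from any two points. A step taken from a solution does not move and has $\zeta=0$. Comparing with the solution nearest to $x^0$ and summing over $k$ gives (4.5). ∎

In particular,

$$\min_{k\le N}\operatorname{res}(x^k)=O(RN^{-1/2}).\tag{4.6}$$

The form $\Psi$ is indefinite, so (4.4) does not say that the iteration is nonexpansive.

We now fix $N$ and count time backwards. Put

$$\zeta_s:=\zeta^{N-s},\qquad X_s:=x^{N+1-s},\qquad d(s,t):=\|X_s-X_t\|^2,\qquad E(m):=\sum_{0\le s<m}\Psi(\zeta_s).$$

The function $E$ is nondecreasing, and for $0\le s,t\le N$,

$$X_{s+1}-X_s=\beta p(\zeta_s),\qquad\beta\,\Psi(\zeta_s-\zeta_t)\le d(s+1,t+1)-d(s,t).\tag{4.7}$$

The next lemma compares the last $m$ steps with a final stretch of about $m^2$ steps.

**Lemma 4.6.** *Let $L\ge2$ and $m\ge1$ be integers with $m^*:=2L^{2L+1}m^2\le N$. Then*

$$E(m)\le\big(\theta+O(L^{-1/4})\big)E(m^*).$$

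**Proof.** All relations used below are homogeneous, so we may assume that $E(m^*)=1$. By (4.3), $\sum_{s<m^*}\|\zeta_s\|^2=O(1)$. The first relation in (4.7) and the Cauchy–Schwarz inequality then give

$$\sum_{0\le s\le m^*-j}d(s,s+j)=O(j^2)\qquad(j\ge1).\tag{4.8}$$

*Step 1: a scale and a kernel.* The intervals $[L^{2i-1}m^2,L^{2i+1}m^2)$, $1\le i\le L$, are disjoint. So for some such $i$, the integers

$$h:=L^im,\qquad m_1:=h^2/L,\qquad m_2:=Lh^2$$

satisfy $E(m_2)-E(m_1)\le1/L$. Note that $m\le m_1\le m_2/4$, $2m_2\le m^*$ and $m/h\le1/L$.

Put $\rho:=1-1/h$ and

$$\Pi_{st}:=\frac{1-\rho}{1+\rho}\big(\rho^{|s-t|}+\rho^{s+t+1}\big)\qquad(s,t\ge0).$$

This matrix represents convolution on $\mathbb Z$ with $\frac{1-\rho}{1+\rho}\rho^{|j|}$, restricted to sequences invariant under $t\mapsto-1-t$. The symbol of the convolution is $(1-\rho)^2/|1-\rho e^{\mathrm i\omega}|^2\in(0,1]$. Hence $\Pi$ is symmetric, its rows sum to one, and $0\le\Pi\le I$ on $\ell^2$. Also,

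$$0\le\Pi_{st}\le h^{-1}\rho^{|s-t|}.\tag{4.9}$$

We let $\Pi$ act on square-summable $H^3$-valued sequences. We extend $p$ to such sequences termwise, and $\Psi$ and $\Phi$ by summation. For an interval $J$, let $\zeta_J$ be the sequence equal to $\zeta_s$ for $s\in J$ and to zero elsewhere.

*Step 2: summation by parts.* Let $1\le M\le m_2$. Multiply the inequality in (4.7) by $\Pi_{st}/2$ and sum over $0\le s,t<M$. With $\mu_t:=(1-\rho)\rho^t$, we have

$$\Pi_{0t}=\mu_t,\qquad\Pi_{s-1,t-1}-\Pi_{st}=\mu_s\mu_t/\rho\quad(s,t\ge1).$$

The right-hand side of the summed inequality therefore equals

$$\sum_{t=1}^{M-1}\Pi_{M-1,t-1}\,d(M,t)+\frac1{2\rho}\sum_{s,t=1}^{M-1}\mu_s\mu_t\,d(s,t)-\sum_{t=1}^{M-1}\mu_t\,d(0,t).$$

The last two terms have a nonpositive sum. Indeed, $\sum_{t\ge1}\mu_t=\rho$ and

$$\frac12\sum_{s,t}\mu_s\mu_t\,d(s,t)=\Big(\sum_s\mu_s\Big)\sum_t\mu_t\,d(0,t)-\Big\|\sum_t\mu_t(X_t-X_0)\Big\|^2.$$

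The left-hand side of the summed inequality equals

$$\beta\sum_{s<M}\Big(\sum_{t<M}\Pi_{st}\Big)\Psi(\zeta_s)-\beta\,\Psi\big(\Pi^{1/2}\zeta_{[0,M)}\big),$$

and $\sum_{t<M}\Pi_{st}\ge1-\rho^{M-s}$ by (4.9). Consequently,

$$E(M)\le\Psi\big(\Pi^{1/2}\zeta_{[0,M)}\big)+\eta_M,$$

where

$$\eta_M:=\sum_{s<M}\rho^{M-s}\Psi(\zeta_s)+\frac1{\beta h}\sum_{j=1}^{M-1}\rho^jd(M-j,M).$$

By (4.8),

$$\sum_{M\le m_2}\eta_M=O\Big(h+h^{-1}\sum_{j\ge1}j^2\rho^j\Big)=O(h^2).$$

We can thus fix $M\in[m_1,m_2]$ with $\eta_M=O(1/L)$.

*Step 3: removal of the two ends.* Put $\xi:=\zeta_{[m,m_1)}$. By (4.9),

$$\|\Pi^{1/2}\zeta_{[0,m)}\|^2\le h^{-1}\Big(\sum_{s<m}\|\zeta_s\|\Big)^2=O(m/h)=O(1/L).$$

By the choice of $h$ and (4.3), also $\|\Pi^{1/2}\zeta_{[m_1,M)}\|^2=O(1/L)$. Since $\Psi$ is a bounded quadratic form, Step 2 gives

$$E(m_1)\le E(M)\le\Psi(\Pi^{1/2}\xi)+O(L^{-1/2}).\tag{4.10}$$

*Step 4: the smoothed displacement is small.* Let $0\le s<t\le m_1$ and $0\le n<m_2$. Apply (4.7) $n$ times and use $-\Psi(\zeta)\le\|\zeta\|^2$. This gives

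$$d(s,t)\le d(s+n,t+n)+O(1).$$

Averaging over $n$ and using (4.8), we get $d(s,t)=O(1+(t-s)^2/h^2)$. So the sum of the terms of $p(\xi)$ over any interval of length $j$ has norm $O(1+j/h)$.

Each row of $\Pi$ is a combination of indicator functions of intervals:

$$\Pi_{st}=\frac{(1-\rho)^2}{1+\rho}\sum_{j\ge0}\rho^j\big(\mathbf 1_{|s-t|\le j}+\mathbf 1_{s+t+1\le j}\big).$$

Every term of the sequence $\Pi p(\xi)$ therefore has norm $O\big(h^{-2}\sum_j\rho^j(1+j/h)\big)=O(1/h)$. The sequence $p(\xi)$ has norm $O(1)$ and at most $m_1$ nonzero terms, so

$$\|p(\Pi^{1/2}\xi)\|^2=\langle p(\xi),\Pi p(\xi)\rangle=O(\sqrt{m_1}/h)=O(L^{-1/2}).\tag{4.11}$$

*Step 5: conclusion.* Both $\Phi$ and $\Psi$ are linear combinations of squared $\ell^2$-norms. The value of each at $\xi$ is thus the sum of its values at $\Pi^{1/2}\xi$ and $(I-\Pi)^{1/2}\xi$. Apply the second inequality of (4.1) to the former sequence and the first inequality to the latter. With (4.2) and (4.11), this gives

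$$\begin{aligned}
0\le\Phi(\xi)&\le\theta\,\Psi(\Pi^{1/2}\xi)+\Psi((I-\Pi)^{1/2}\xi)+O(L^{-1/4})\\
&=E(m_1)-E(m)-(1-\theta)\Psi(\Pi^{1/2}\xi)+O(L^{-1/4}).
\end{aligned}$$

By (4.10), $E(m)\le\theta E(m_1)+O(L^{-1/4})\le\theta+O(L^{-1/4})$. ∎

**Theorem 4.7.** *Under Conditions 4.1–4.3, for every $\varepsilon>0$ there is a constant $c_2=c_2(\sigma,\alpha,\varepsilon)$ such that Algorithm 4.4 satisfies*

$$\operatorname{res}(x^N)\le c_2R\,(\log N)^{-\nu+\varepsilon}\qquad(N\ge3).$$

**Proof.** Choose $\theta'\in(\theta,1)$ with $\frac12\log_2(1/\theta')\ge\nu-\varepsilon$. Fix $L$ so large that the factor in Lemma 4.6 is at most $\theta'$. Put $D:=2L^{2L+1}$ and $n_j:=D^{2^j-1}$, so that $n_0=1$ and $n_{j+1}=Dn_j^2$.

Let $J$ be the largest index with $n_J\le N$. Then $2^J\ge\log N/(2\log D)$. Lemma 4.6 and (4.5) give

$$\Psi(\zeta^N)=E(1)\le(\theta')^JE(n_J)\le\frac{R^2}{\beta}\Big(\frac{\log N}{2\log D}\Big)^{-\log_2(1/\theta')}.$$

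The assertion follows from (4.3). ∎

Two ingredients of this proof come from earlier work. The inclusion $x^k-w^k\in(f+N_C)(y^k)$, together with (4.2), describes a step of the hybrid proximal extragradient method of Solodov and Svaiter [13]. Summing two-point inequalities with nonnegative weights is the principle behind Zames–Falb multipliers [9, 15] and performance estimation [5]. What we add is the comparison of the scales $m$ and $m^2$, which produces the logarithm.

## 5. A lower bound for the constrained variational inequality problem

We first construct slowly converging orbits of a linear recursion. We then show that Algorithm 4.4 can be made to follow them.

### 5.1 A cascade of linear orbits

Let $K$ be a bounded monotone linear operator on a Hilbert space $U$. An *$\alpha$-orbit* of $K$ is a sequence $u^0,\dots,u^N$ with

$$(I-\alpha K)u^{k+1}=(I-K)u^k\qquad(0\le k<N).\tag{5.1}$$

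Define

$$\operatorname{gain}(u):=(1+\alpha)\|Ku\|^2,\qquad\operatorname{loss}(u):=2\langle Ku,u\rangle.$$

The names reflect the fact that $\|(I-\alpha K)u^k\|^2$ changes by $\beta(\operatorname{gain}(u^k)-\operatorname{loss}(u^k))$ in one step. Both quantities are additive over orthogonal direct sums.

Put $\pi_m(s):=e^{-s/m}/m$. The orbit in the next lemma is made of travelling waves, which grow during about $m^2$ steps and are absorbed during about the last $m$.

**Lemma 5.1.** *Let $\alpha\in[0,1)$, $q>1$ and $\delta>0$. There are $\gamma,m_0>0$ with the following property. For every real $m\ge m_0$ and every $N$, there are a monotone linear operator $K$ with $\|K\|\le\delta$ and an $\alpha$-orbit of $K$ such that, for $0\le k\le N$,*

$$\|u^k\|^2\le q,\qquad\operatorname{loss}(u^k)\ge\pi_m(N-k),\qquad\operatorname{gain}(u^k)\le q\,\pi_{\gamma m^2}(N-k).$$

**Proof.** Fix $\eta\in(0,1)$ with $(1+\eta)^3e^{3\eta}(1-\eta)^{-2}\le q$. Choose a real function $\varphi\in L^2(\mathbb R)$ of norm one whose unitary Fourier transform is supported in $\{1\le|\omega|\le1+\eta\}$. Choose $\Lambda>0$ with $\int_{-\beta\Lambda}^{\beta\Lambda}\varphi^2>1-\eta$, and put $h:=\eta m/\Lambda$. All limits below are taken as $m\to\infty$, and none involves $N$.

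Let $W$ be the space of real $L^2$-functions with Fourier transform supported in $[-2/h,2/h]$. Equip it with the equivalent Hilbert norm

$$\|v\|_W^2:=\int_{-\infty}^0v^2+\eta\int_0^\infty v^2.$$

Differentiation, $K_0v:=v'$, maps $W$ into itself, and

$$\|K_0\|\le\frac2{h\sqrt\eta},\qquad2\langle K_0v,v\rangle_W=(1-\eta)\,v(0)^2.\tag{5.2}$$

So $K_0$ is monotone, and $\|K_0\|\le\delta$ for large $m$.

For $j\in\mathbb Z$, define $v^j\in W$ by

$$\widehat{v^j}(\omega):=\sqrt{\beta h}\;\widehat\varphi(h\omega)\,\chi(\omega)^j,\qquad\chi(\omega):=\frac{1-\mathrm i\omega}{1-\mathrm i\alpha\omega}.$$

These functions are real, and $(I-\alpha K_0)v^{j+1}=(I-K_0)v^j$. For $|\omega|\le2$ we have $\log\chi(\omega/h)=-\mathrm i\beta\omega/h+O(h^{-2})$. Fourier inversion therefore gives

$$v^j(0)=\sqrt{\beta/h}\,\big(\varphi(-\beta j/h)+O(1/h)\big)$$

uniformly for $|j|\le\Lambda h=\eta m$. By the convergence of Riemann sums,

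$$\sum_{|j|\le\eta m}v^j(0)^2\ge1-\eta\quad\text{for large }m.\tag{5.3}$$

Let $U$ be the direct sum of copies of $W$ indexed by the integers $t\ge-\eta m$, and let $K$ act as $K_0$ on each copy. With $s:=N-k$, set

$$u^k:=\big(\sqrt{\pi_m(t)}\;v^{t-s}\big)_{t\ge-\eta m}.$$

To estimate these vectors, write

$$\ell(\omega):=\log|\chi(\omega)|^2=(1-\alpha^2)\omega^2+O(\omega^4),\qquad m':=\frac{(1+\eta)h^2}{1-\alpha^2}.$$

Then $m'=\gamma m^2$ with $\gamma$ independent of $m$. On the support of $\widehat\varphi(h\,\cdot)$ we have $\ell\ge1/m'$ for large $m$, and $m\ell\to0$ uniformly. Hence the geometric series $\sum_{t\ge-\eta m}\pi_m(t)e^{t\ell(\omega)}$ tends to $e^\eta$ uniformly there. For large $m$ and all $s\ge0$, Plancherel's theorem gives

$$\|u^k\|^2\le\sum_t\pi_m(t)\|v^{t-s}\|_{L^2}^2\le\beta e^{2\eta}e^{-s/m'}.$$

In particular $u^k\in U$, and (5.1) holds. All frequencies are at most $(1+\eta)/h$ in absolute value, so

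$$\operatorname{gain}(u^k)\le(1+\alpha)\frac{(1+\eta)^2}{h^2}\,\beta e^{2\eta}e^{-s/m'}=(1+\eta)^3e^{2\eta}\pi_{m'}(s).$$

Keeping only the indices with $|t-s|\le\eta m$, we obtain from (5.2) and (5.3)

$$\operatorname{loss}(u^k)\ge(1-\eta)^2e^{-\eta}\pi_m(s).$$

Multiplying the orbit by $e^{\eta/2}/(1-\eta)$ finishes the proof. ∎

We now combine such orbits so that, at every step, the gain of each is covered by a fraction of the loss of the next.

**Lemma 5.2.** *Let $\alpha\in[0,1)$, $0<\tau'<\tau<1$ and $\delta>0$. There is $c>0$ with the following property. For every $N\ge3$, there are a monotone linear operator $K$ on a Euclidean space, with $\|K\|\le\delta$, and an $\alpha$-orbit of $K$ with $u^0\ne0$, such that*

$$(1+\alpha)\|Ku^k\|^2\le2\tau\langle Ku^k,u^k\rangle\qquad(0\le k\le N),\tag{5.4}$$

$$\langle Ku^N,u^N\rangle\ge c\,(\log N)^{-\log_2(1/\tau')}\|u^0\|^2.\tag{5.5}$$

**Proof.** Apply Lemma 5.1 with $q:=\tau/\tau'$. Increase $m_0$ so that $\gamma m_0\ge e$ and $1/m_0\le\min\{\delta,\tau/2\}$. Put $m_{j+1}:=\gamma m_j^2$. This sequence increases, and $\gamma m_j\ge e^{2^j}$. Let $J\ge1$ be the smallest index with $m_J\ge N$. Then $2^J=O(\log N)$, with a constant independent of $N$.

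For $0\le j<J$, let $(u_j^k)_k$ be the orbit of Lemma 5.1 for $m=m_j$, multiplied by $(\tau')^{-j/2}$. Then

$$\operatorname{loss}(u_j^k)\ge(\tau')^{-j}\pi_{m_j}(N-k),\qquad\operatorname{gain}(u_j^k)\le\tau(\tau')^{-j-1}\pi_{m_{j+1}}(N-k).$$

Thus $\operatorname{gain}(u_j^k)\le\tau\operatorname{loss}(u_{j+1}^k)$ whenever $j+1<J$.

For the last block, take multiplication by $1/m_J$ on $\mathbb R$, with the orbit

$$u_J^k:=4(\tau')^{-J/2}\Big(\frac{m_J-1}{m_J-\alpha}\Big)^k.$$

Since $k\le N\le m_J$, we have $u_J^k\ge(\tau')^{-J/2}$. Since $2/m_J\le\tau$,

$$\tau\operatorname{loss}(u_J^k)-\operatorname{gain}(u_J^k)\ge\frac{\tau(\tau')^{-J}}{m_J}\ge\operatorname{gain}(u_{J-1}^k).$$

Adding these inequalities shows that the direct sum of the $J+1$ orbits satisfies (5.4). It also satisfies $0<\|u^0\|^2=O((\tau')^{-J})$ and $\operatorname{loss}(u^N)\ge1/m_0$. This gives (5.5).

Finally, compress $K$ to the span of the vectors $u^k$ and $Ku^k$, $0\le k\le N$. This preserves monotonicity, the norm bound and the values $Ku^k$. ∎

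### 5.2 The slow examples

**Theorem 5.3.** *Let $\sigma\in(0,1)$, $\alpha\in[0,1)$ and $\varepsilon>0$. There is $c_1>0$ with the following property. For every $N\ge3$, there are linear subspaces $C,\Omega$ of a Euclidean space $H$, a $\sigma$-Lipschitz operator $f:H\to H$ that is monotone on $C$ and vanishes at $0$, and a point $x^0\ne0$, such that Algorithm 4.4 with $\lambda=1$ satisfies*

$$\operatorname{res}(x^N)\ge c_1\|x^0\|(\log N)^{-\nu_\alpha-\varepsilon}.$$

*In these examples, $x^k-f(x^k)\in C$ for $0\le k\le N$.*

**Proof.** For $\sigma_1\in(0,\sigma)$, put $\theta_1:=1-\sqrt{1-\sigma_1^2}$ and $\tau:=\theta_1/(1+\alpha)$. Choose $\sigma_1$ and $\tau'\in(0,\tau)$ so that $\frac12\log_2(1/\tau')\le\nu_\alpha+\varepsilon$. Then choose $\delta\in(0,1)$ with

$$\frac{\sigma_1(1+\delta)+4\delta}{1-\delta}\le\sigma.\tag{5.6}$$

Take $U$, $K$ and $(u^k)$ from Lemma 5.2, with $\|K\|\le(1-\theta_1)\delta^2$. Let $B$ be the positive square root of $(K+K^*)/(2(1-\theta_1))$. Then

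$$\|K\|\le\delta,\qquad\|B\|\le\delta,\qquad\langle Ku,u\rangle=(1-\theta_1)\|Bu\|^2.$$

Set

$$H:=U\times U,\qquad\Omega:=U\times\{0\},\qquad C:=\{(u,-Bu)\mid u\in U\},$$

$$x^k:=(u^k-\alpha Ku^k,\,0),\qquad y^k:=(u^k,\,-Bu^k).$$

Define $f$ on $C\cup\{x^0,\dots,x^N\}$ by

$$f(u,-Bu):=(Ku,\,(1-\theta_1)Bu),\qquad f(x^k):=x^k-y^k=(-\alpha Ku^k,\,Bu^k).$$

On $C$, the map $f$ is linear and $\langle f(y),y\rangle=0$, so it is monotone there.

We claim that these prescriptions are $\sigma$-Lipschitz, which also shows that they are consistent. For two points of $C$, the constant $2\delta$ suffices. For two points $x^k$ and $x^l$, the constant $2\delta/(1-\delta)$ suffices.

It remains to compare $x^k$ with a point $y=(u,-Bu)$ of $C$. By (5.4),

$$\begin{aligned}
\|f(x^k)-f(y^k)\|^2&=(1+\alpha)^2\|Ku^k\|^2+\theta_1^2\|Bu^k\|^2\\
&\le\big(2\theta_1(1-\theta_1)+\theta_1^2\big)\|Bu^k\|^2=\sigma_1^2\|Bu^k\|^2.
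\end{aligned}$$

In particular, $\|Ku^k\|\le\|Bu^k\|$. Put $r:=\|x^k-y\|$. The two components of $x^k-y$ give

$$\|u-u^k\|\le r+\|Bu^k\|,\qquad\|Bu^k\|\le r+\delta\|u-u^k\|.$$

Hence $\|u-u^k\|\le2r/(1-\delta)$ and $\|Bu^k\|\le(1+\delta)r/(1-\delta)$. By (5.6),

$$\|f(x^k)-f(y)\|\le\sigma_1\|Bu^k\|+2\delta\|u-u^k\|\le\sigma r.$$

This proves the claim, and Lemma 3.1 extends $f$ to $H$.

Now apply one step of Algorithm 4.4 at $x^k$. Since $x^k-f(x^k)=y^k\in C$, the first projection returns $y^k$, and $T_k=H$. For $k<N$, the next iterate is

$$x^k-\beta P_\Omega f(y^k)=(u^k-Ku^k,\,0)=x^{k+1},$$

by (5.1). So the algorithm follows the prescribed points. Finally,

$$0<\|x^0\|\le2\|u^0\|,\qquad\operatorname{res}(x^N)^2\ge\|Bu^N\|^2\ge\langle Ku^N,u^N\rangle,$$

and (5.5) gives the assertion. ∎

The origin solves each of these problems. Replacing $f$ by $tf(\cdot/t)$ and $x^0$ by $tx^0$, where $t>0$, multiplies all iterates and residuals by $t$. Theorems 4.7 and 5.3 therefore prove (1.4).

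## 6. A lower bound for inverse strongly monotone equations

The examples of Theorem 5.3 use the fact that Condition 4.1 requires monotonicity only on $C$. The logarithmic behavior does not depend on this freedom.

**Theorem 6.1.** *Let $\sigma\in(0,1)$ and $\alpha\in[0,1)$. There are $c,\nu'>0$ with the following property. For every $N\ge3$, there are a linear subspace $\Omega$ of a Euclidean space $H$, a $(1/\sigma)$-ISM operator $f:H\to H$ with $f(0)=0$, and a point $x^0\in\Omega\setminus\{0\}$, such that Algorithm 4.4 with $C=H$ and $\lambda=1$ satisfies*

$$\|f(x^N)\|\ge c\,\|x^0\|(\log N)^{-\nu'}.$$

**Proof.** Put

$$b:=\sqrt{\sigma/2},\qquad t:=2+2/\sigma,\qquad r:=(4+t^2)/\sigma.$$

Let $\tau\in(0,1)$ be a number, depending only on $\sigma$ and $\alpha$, to be chosen below. Take a $0$-orbit from Lemma 5.2, with $\tau':=\tau/2$ and $\delta:=\beta/r$. Set $G:=K/\beta$ and $B:=((G+G^*)/2)^{1/2}$. Then $r\|G\|\le1$, $\|Bu\|^2=\langle Gu,u\rangle$, and

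$$u^{k+1}=u^k-\beta Gu^k,\qquad\|Gu^k\|^2\le(2\tau/\beta)\|Bu^k\|^2.\tag{6.1}$$

Let $H:=U^3$ and $\Omega:=U\times\{0\}\times\{0\}$. Define linear maps from $U$ to $H$ by

$$\begin{aligned}
x(u)&:=(u,0,0),&a(u)&:=(Gu+rG^*Gu,\ bBu,\ tGu),\\
y(u)&:=x(u)-a(u),\qquad&g(u)&:=(Gu,\ (1-\sigma/2)bBu,\ -Gu).
\end{aligned}$$

For $u\in\{0,u^0,\dots,u^N\}$, prescribe $f(x(u)):=a(u)$ and $f(y(u)):=g(u)$. We check that these prescriptions are $(1/\sigma)$-ISM, and hence consistent.

For every $u\in U$,

$$\sigma\langle a(u),x(u)\rangle=\sigma\|Bu\|^2+(4+t^2)\|Gu\|^2\ge\|a(u)\|^2,$$

$$\sigma\langle g(u),y(u)\rangle\ge\sigma(1-b^2)\|Bu\|^2+\sigma(t-2)\|Gu\|^2\ge\|g(u)\|^2.$$

By linearity, this settles the pairs $x(u),x(u')$ and the pairs $y(u),y(u')$.

For a mixed pair $x(u),y(u')$, write $v:=B(u-u')$ and $v':=Bu'$, and expand

$$\langle a(u)-g(u'),\,x(u)-y(u')\rangle-\sigma^{-1}\|a(u)-g(u')\|^2.\tag{6.2}$$

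The term $\langle G(u-u'),u-u'\rangle$ and the second components together contribute

$$\begin{aligned}
\|v\|^2+b^2\Big\langle v+\frac\sigma2v',\,v'\Big\rangle-\frac{b^2}\sigma\Big\|v+\frac\sigma2v'\Big\|^2&=\frac12\|v\|^2+\frac{\sigma^2}8\|v'\|^2\\
&\ge\frac{\sigma^2}{24}\big(\|Bu\|^2+\|Bu'\|^2\big).
\end{aligned}$$

To bound the remaining terms, use $\langle G^*Gu,u-u'\rangle=\langle Gu,Gu-Gu'\rangle$ and $r\|G\|\le1$. Their sum has absolute value at most $M_\sigma(\|Gu\|^2+\|Gu'\|^2)$, where $M_\sigma$ depends only on $\sigma$. Choose $\tau$ with $2M_\sigma\tau/\beta\le\sigma^2/24$. Then (6.1) shows that (6.2) is nonnegative at all prescribed points.

Extend $f$ to $H$ by Lemma 3.1. For $C=H$ and $x^0\in\Omega$, the algorithm reads

$$x^{k+1}=x^k-\beta P_\Omega f\big(x^k-f(x^k)\big).\tag{6.3}$$

Starting from $x(u^0)$, it generates $x^k=x(u^k)$, by (6.1). Since $\|f(x^N)\|^2\ge b^2\langle Gu^N,u^N\rangle$, inequality (5.5) gives the assertion with $\nu':=\frac12\log_2(2/\tau)$. ∎

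When $C=H$, Algorithm 4.4 is the method of Nadezhkina and Takahashi [11] with $P_\Omega$ as the nonexpansive operator. So that method has no polynomial last-iterate rate either. If $\alpha=0$ and $P_\Omega$ is deleted from (6.3), the same operators give residual $O(N^{-1/2})$, by [7]. It was also observed in [7] that $f\circ(I-\lambda f)$ need not be ISM. Theorem 6.1 shows how much this can cost once a projection onto a subspace is inserted.

## 7. Applications

### 7.1 Slow convergence on one fixed problem

The examples above depend on $N$. In infinite dimensions they can be merged.

**Corollary 7.1.** *Let $\sigma\in(0,1)$ and $\alpha\in[0,1)$. There are a CVIP in a separable Hilbert space, satisfying Conditions 4.1–4.3 with $\kappa=\sigma$, and a starting point, for which Algorithm 4.4 with $\lambda=1$ satisfies*

$$\limsup_{N\to\infty}\,(\log N)^{\nu_\alpha+\varepsilon}\operatorname{res}(x^N)=\infty\qquad\text{for every }\varepsilon>0.$$

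*With $\nu'$ in place of $\nu_\alpha$, one can take $C=H$, $\Omega$ a closed subspace containing $x^0$, and $f$ a $(1/\sigma)$-ISM operator with $f(0)=0$.*

**Proof.** Apply Theorem 5.3 with $\varepsilon=1/(2i)$ and rescale. For each $i\ge1$, this gives an integer $N_i\ge i+2$ and an example with

$$\|x_i^0\|=2^{-i},\qquad\operatorname{res}(x_i^{N_i})\ge(\log N_i)^{-\nu_\alpha-1/i}.$$

Take the orthogonal direct sum of these examples. Since $f_i(0)=0$, the sum operator is well defined, and Conditions 4.1–4.3 hold.

The maps $f$, $P_C$ and $P_\Omega$ act blockwise. By induction on $k\le N_i$, the normal vector defining $T_k$ has zero $i$-th component, so $P_{T_k}$ leaves that component unchanged. The $i$-th block therefore follows its own example up to time $N_i$. The residual of the sum at that time is at least the residual of this block, which proves the first assertion. The second follows in the same way from Theorem 6.1. ∎

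### 7.2 The split variational inequality problem in a product space

Let $A:H_1\to H_2$ be bounded and linear, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $f$ and $g$ be operators on $H_1$ and $H_2$. The SVIP asks for $x\in SOL(C,f)$ with $Ax\in SOL(Q,g)$.

The product space method [4, Algorithm 5.5] is Algorithm 4.4 applied in $H_1\times H_2$ to the operator $(f,g)$ and the set $C\times Q$, with the graph of $A$ as $\Omega$. Theorem 4.7 thus applies to it, with $\kappa$ a common Lipschitz constant of $f$ and $g$. The lower bound carries over even to the Split Zeros Problem of [4], in which $C=H_1$ and $Q=H_2$.

**Corollary 7.2.** *Let $\sigma\in(0,1)$ and $\alpha\in[0,1)$. There are $\nu''>0$ and a solvable Split Zeros Problem, with $f=0$, $g$ a $(1/\sigma)$-ISM operator and $A$ an isometry, that has the following property. From a suitable starting point, the product space method with $\lambda=1$ generates pairs $(x^N,Ax^N)$ with*

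$$\|g(Ax^N)\|\ge(\log N)^{-\nu''}\qquad\text{for infinitely many }N.$$

**Proof.** Take the second example of Corollary 7.1 for the relaxation parameter $(1+\alpha)/2$, and call its operator $g$. Let $H_1:=\Omega$ and $H_2:=H$, and let $A$ be the inclusion.

For $x\in\Omega$ and $v\in H$, the projection of $(x,x-v)$ onto the graph of $A$ is $(x',x')$, where $x'=x-\frac12P_\Omega v$. Starting from $(x^0,x^0)$, the product space method therefore generates pairs $(x^k,x^k)$ with

$$x^{k+1}=x^k-\tfrac12(1-\alpha)P_\Omega g\big(x^k-g(x^k)\big).$$

This is (6.3) for the parameter $(1+\alpha)/2$, and Corollary 7.1 applies. ∎

### 7.3 Comparison with the method that avoids the product space

The second method of Censor, Gibali and Reich [4, Algorithm 6.1] is $x^{k+1}=UVx^k$, where now

$$U:=P_C(I-\lambda f),\qquad T:=P_Q(I-\lambda g),\qquad V:=I+\gamma A^*(T-I)A.$$

The following consequence of the standard theory of averaged operators is included only for comparison.

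**Proposition 7.3.** *Let $f$ and $g$ be $\mu$-ISM, let $0<\lambda<2\mu$ and $0<\gamma<\|A\|^{-2}$, and let $z$ solve the SVIP. Then*

$$\|x^N-Ux^N\|+\|Ax^N-TAx^N\|=O\big(\|x^0-z\|\,N^{-1/4}\big),$$

*with a constant depending only on $\lambda/\mu$, $\gamma$ and $\|A\|$.*

**Proof.** The operator $A^*(I-T)A$ is ISM with constant $1/(2\|A\|^2)$. So $U$, $V$ and $UV$ are averaged. The step lengths are therefore nonincreasing, and the sum of their squares is $O(\|x^0-z\|^2)$. Hence $\|x^{N+1}-x^N\|=O(\|x^0-z\|N^{-1/2})$.

Since $I-T$ is $\frac12$-ISM and vanishes at $Az$, expanding the square gives

$$\|Vx-z\|^2\le\|x-z\|^2-\gamma(1-\gamma\|A\|^2)\|Ax-TAx\|^2.$$

Combining this with the averagedness of $U$, we find $c>0$ such that

$$\begin{aligned}
c\big(\|Ax^N-TAx^N\|^2+\|Vx^N-UVx^N\|^2\big)&\le\|x^N-z\|^2-\|x^{N+1}-z\|^2\\
&\le2\|x^0-z\|\,\|x^{N+1}-x^N\|.
\end{aligned}$$

It remains to note that $\|x-Ux\|\le\|Vx-UVx\|+2\gamma\|A\|\,\|Ax-TAx\|$. ∎

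Both methods of [4] converge weakly on the problem of Corollary 7.2. The last iterate of the direct method has residual $O(N^{-1/4})$ there, while that of the product space method has no polynomial rate.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] Y. Cai, A. Oikonomou and W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, *Advances in Neural Information Processing Systems* 35 (2022).

[3] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

[4] Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms* 59 (2012), 301–323; arXiv:1009.3780.

[5] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014), 451–482.

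[6] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, *Conference on Learning Theory*, 2020.

[7] E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, *International Conference on Artificial Intelligence and Statistics*, 2022.

[8] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12 (1976), 747–756.

[9] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.

[10] R. D. C. Monteiro and B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.* 20 (2010), 2755–2787.

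[11] N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.* 128 (2006), 191–201.

[12] L. Shen and F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).

[13] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999), 323–345.

[14] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.* 67 (1945), 83–93.

[15] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968), 89–108.
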